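# Tight Limits on Multi-User Computation Offloading Without Payments in Large Mobile-Edge Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile-edge cloud computing, self-interested users share a few wireless channels, and only each user knows its own cost of computing locally. We ask how far the efficiency guarantees of the offloading game of Chen, Jiao, Li and Fu can be improved if the game may be replaced by any protocol without payments. We construct independent distributions of local costs that limit every Bayes–Nash equilibrium of every such protocol, for risk-neutral users who may always compute locally. Asymptotically, the number of beneficial cloud computing users is at most $\rho\approx0.6921$ times the optimum on one distribution. On the other, the system-wide computation overhead is at least $\alpha\approx1.1467$ times the optimum. Both constants are roots of explicit equations. We then show that both are exact for large congested systems in which the base-station may cap data rates. For each metric we design a truthful, prior-free mechanism that attains the constant up to lower-order terms, provided that the number of channels is much larger than the logarithm of the spread of the received powers. The results on overhead assume that all users weight upload cost equally.

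## I. Introduction

Mobile-edge cloud computing lets a device hand a demanding task to a server near its base-station. The benefit depends on the uplink, and every user who offloads slows down the others on its channel. An operator would like to offload the tasks that gain the most. However, the gain depends on processor speed and battery state, which the operator cannot observe and a user may misstate.

Chen, Jiao, Li and Fu [1] model this problem as a game on $M$ channels and give a distributed algorithm that reaches a Nash equilibrium. Their scheme uses no payments and leaves local parameters private. They evaluate it by two metrics: the number of users who benefit from offloading, and the total overhead. Their experiments lose at most 12% and 14% on these metrics, while their worst-case bounds [1, Theorems 4 and 5] deteriorate as the users become heterogeneous.

This raises two questions. Could a better choice of equilibrium give a constant guarantee? If the game itself is redesigned, still without payments, what is the best guarantee possible? Let $N$ be the number of users and $\Delta$ the ratio of the largest to the smallest received power. Let $n^*$ and $Z^*$ be the centralized optima of the two metrics. Our answers hold under both the interference model and the contention model of [1]:

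- *Limits of the Offloading Game:* A simple example shows that all pure equilibria of the game in [1] can lose a factor of order $\sqrt N$ in either metric (Theorem 1).

- *Limits of All Protocols:* Our main results cover every Bayes–Nash equilibrium of every voluntary protocol without payments, with risk-neutral users and independent private costs. As the system grows, no such protocol guarantees more than $\rho\, n^*$ beneficial users, where $\rho\approx0.6921$ (Theorem 2). None guarantees an overhead below $\alpha Z^*$, where $\alpha\approx1.1467$ (Theorem 3). The protocol may be interactive, randomized and tailored to the cost distribution.

- *Matching Truthful Mechanisms:* Suppose that the base-station may cap rates. One truthful mechanism yields at least $\rho(6\Delta)^{-1/M}n^*-3M$ beneficial users in expectation on every instance (Theorem 5). Another has expected overhead at most $(\alpha+7\delta)Z^*+N+5M/\delta^3$ for any $\delta\in(0,0.1]$, when $M\ge\delta^{-1}\ln(4\Delta/\delta^2)$ and all users weight upload cost equally (Theorem 6).

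Section II gives the model and Section III proves the limits. Section IV designs the mechanism, whose performance is analyzed in Section V. Section VI discusses related work and Section VII concludes.

## II. System Model

### A. Communication Model

We follow [1]. User $n$ has a weight $Q_n>0$ known to the base-station, and $\Delta=\max_nQ_n/\min_nQ_n$. The weight is the received power in the interference model and the contention weight in the contention model. The *load* of a channel is the total weight of its users. On a channel of load $\ell$, the *full rate* of user $n$ is, in the two models respectively,
$$
w\log_2\Big(1+\frac{Q_n}{\varpi_0+\ell-Q_n}\Big)\qquad\text{or}\qquad R_n\frac{Q_n}{\ell}.
$$
Here $w$ is the bandwidth, $\varpi_0>0$ is the noise power, and $R_n$ is the rate without contention. These parameters are public.

An *outcome* assigns each user to local computing or to a channel, and gives each offloading user a positive rate no larger than its full rate. We call a smaller rate *capped*. The outcomes in [1] are those without caps. Our limits hold with or without caps, while our mechanisms use them.

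### B. Computation Model

The overhead of user $n$ is $K_n\ge0$ if it computes locally and $A_n/r+D_n$ if it offloads at rate $r$. The constant $A_n>0$ accounts for upload time and energy, and $D_n\ge0$ for cloud execution time and tail energy.

To treat both models together, let $h(z)=1/\ln(1+1/z)$. Define the *slowdown* of user $n$ at rate $r$ as, respectively,
$$
p_n=1+\frac{w}{r\ln2}-h\Big(\frac{\varpi_0}{Q_n}\Big)\qquad\text{or}\qquad p_n=\frac{R_n}{r}.
$$
The offloading overhead then has the form $\beta_n(p_n+e_n)$, with a *slope* $\beta_n>0$ and an *offset* $e_n\ge-1$. Define the *tolerance* $v_n$ by $K_n=\beta_n(v_n+e_n)$. Offloading saves $\beta_n(v_n-p_n)$, so the single number $v_n$ determines the user's preferences, including those over lotteries. As in [1], an offloading user is *beneficial* if $p_n\le v_n$.

**Lemma 1.** *At the full rate on a channel of load $\ell$, we have $\ell/Q_n\le p_n\le\ell/Q_n+1/2$. Hence every outcome satisfies*
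$$
\sum_{n\text{ offloads}}1/p_n\le M.\tag{1}
$$

*Proof.* In the contention model, $p_n=\ell/Q_n$. In the interference model, $p_n=1+h(z_0+\ell/Q_n-1)-h(z_0)$ with $z_0=\varpi_0/Q_n$. The number $h(z)$ is the logarithmic mean of $z$ and $z+1$, so $\sqrt{z(z+1)}\le h(z)\le z+1/2$. Thus $h'(z)=h(z)^2/(z(z+1))\ge1$, and $h(z)-z$ is nondecreasing with values in $[0,1/2]$. This gives both bounds.

Caps only increase $p_n$, and the numbers $Q_n/\ell$ sum to one on each occupied channel. This gives (1). ∎

Let $n^*$ be the largest number of beneficial users in an outcome. Let $Z^*$ be the smallest value of the total overhead $Z$. Caps improve neither, so these are the centralized optima of [1]. **In all statements about $Z$, the users have a common slope, normalized to $\beta_n=1$.**

### C. Information Model

Tolerances are private, and each user minimizes its expected overhead.

**Definition 1.** A *protocol* is any game that ends in an outcome, involves no payments, and gives each user a strategy that guarantees local computing. It may use any messages, rounds and randomization. Given a distribution of tolerances, a *Bayes–Nash equilibrium* is a strategy profile at which no user, whatever its tolerance, can lower its expected overhead by deviating.

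**Definition 2.** A *truthful mechanism* is a protocol in which users report tolerances and a true report minimizes a user's expected overhead, whatever the others report. The expectation is over the mechanism's randomness only.

True reports form a Bayes–Nash equilibrium of a truthful mechanism under every distribution. We prove the limits for the broader notion and attain them with the narrower one.

## III. Limits of Multi-User Computation Offloading

### A. Equilibrium Selection Is Not Enough

In the game of [1], each user picks local computing or a channel, and all rates are full.

**Theorem 1.** *Let $M\ge2$ and $N=\Delta=M^2$. There is an instance in which every pure Nash equilibrium has $n^*/M$ beneficial users. There is also an instance, with offsets in $[0,1]$, in which every pure Nash equilibrium has $Z\ge(M-3)Z^*$.*

*Proof.* Take $M$ strong users of weight $M^2$ and $M(M-1)$ weak users of weight $1$, all with tolerance $v\ge M+1$. Putting the strong users on one channel and $M$ weak users on each other channel gives everyone a slowdown of at most $M+1/2$.

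Suppose that a strong user computes locally or shares a channel with another strong user. Then some channel has no strong user, and its load is below $M^2$. Moving there is a strict improvement, since the new load is below $2M^2$ and the new slowdown is below $5/2<v$. So at an equilibrium every channel holds one strong user, and a weak user who offloads has slowdown above $M^2$.

For $v=M+1$, only the $M$ strong users offload, while $n^*=M^2$. For $v=M^2$, we have $Z\ge M^3(M-1)$ and $Z^*\le M^2(M+3/2)$. ∎

A constant guarantee therefore requires a different protocol.

### B. Structural Properties

We first show that condition (1) is almost sufficient for feasibility.

**Lemma 2.** *Let $p_0>3/2$ and $\eta\ge1$. Suppose that a set of users has targets $p_n\in[p_0,\eta p_0]$ with*
$$
\sum_n\frac1{p_n}\le\Big(1-\frac3{2p_0}\Big)M(\eta\Delta)^{-1/M}.
$$
*Then these users can be assigned to $M$ channels so that each full-rate slowdown is at most its target.*

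*Proof.* Let $\theta=1-3/(2p_0)$ and $C_n=Q_np_n$. Take the users in decreasing order of $C_n$. Put user $n$ on the current channel if the present load of that channel is at most $\theta C_n$. Otherwise open a new channel for it.

Let $n$ be the last user placed on a channel and $i$ any user on that channel. The final load is at most
$$
\theta C_n+Q_n\le\Big(1-\frac1{2p_0}\Big)C_n\le\Big(1-\frac1{2p_0}\Big)C_i\le Q_i\Big(p_i-\frac12\Big).
$$
By Lemma 1, all targets are met.

Suppose that channel $M+1$ is opened. Let $C_{(j)}$ be the value of $C_n$ for the first user on channel $j$. For $j\le M$, the load of channel $j$ exceeds $\theta C_{(j+1)}$. Its users therefore have $\sum1/p_i=\sum Q_i/C_i>\theta C_{(j+1)}/C_{(j)}$. Summing over $j$ and applying the arithmetic–geometric mean inequality gives
$$
\sum_n1/p_n>\theta M\big(C_{(M+1)}/C_{(1)}\big)^{1/M}\ge\theta M(\eta\Delta)^{-1/M},
$$
which is a contradiction. ∎

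We next record what equilibrium implies. Let $v_n=\lambda V_n$, where $\lambda>0$ is fixed and the *types* $V_n\ge0$ are independent. Fix a Bayes–Nash equilibrium of a protocol. Conditioned on $V_n=V$, let $\xi_n(V)$ be the probability that user $n$ offloads, and let $\lambda\pi_n(V)$ be the expectation of $p_nI_{\{n\text{ offloads}\}}$. Put $U_n(V)=V\xi_n(V)-\pi_n(V)$.

**Lemma 3.** *(a) For all types $V$ and $W$, we have $U_n(V)\ge\max\{0,\,V\xi_n(W)-\pi_n(W)\}$. On any interval of types, $U_n$ is Lipschitz and $U_n'=\xi_n$ almost everywhere.*

*(b) For every integrable function $y$ of the type,*
$$
\sum_n\mathbb E\big[2y\,\xi_n-y^2\pi_n\big]\le\lambda M.\tag{2}
$$

*Proof.* Part (a) is Myerson's envelope argument [2]. The expected saving of type $V$ is $\beta_n\lambda U_n(V)$. This type may compute locally or imitate type $W$. By independence, imitation yields the pair $(\xi_n(W),\pi_n(W))$. Hence, for $V>W$,
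$$
(V-W)\xi_n(W)\le U_n(V)-U_n(W)\le(V-W)\xi_n(V),
$$
which gives the remaining claims.

For (b), sum the inequality $\lambda/p_n\ge2y-y^2p_n/\lambda$ over the offloading users. Then apply (1) and take expectations. ∎

### C. Metric I: Number of Beneficial Cloud Computing Users

We first define the constant. Let
$$
\Psi(S)=\sum_{j\ge0}(j+1-S)\,t_j,\qquad t_0=1,\quad t_{j+1}=\frac{1+jS}{(j+1)^2}\,t_j .
$$
The terms with $j\le15$ give $\Psi(100/31)\approx0.028$ and $\Psi(13/4)\approx-0.0026$. In both cases $t_{15}<2\cdot10^{-6}$ and all later ratios $t_{j+1}/t_j$ are below $1/5$, so the remainder is below $10^{-4}$. Fix a root $S\in(100/31,13/4)$ and set
$$
\rho=1-1/S\in(0.69,\ 0.693).
$$
Numerically, $S\approx3.248$ and $\rho\approx0.6921$. Theorems 2 and 5 together imply that this interval contains only one root.

Let $\varphi(s)={}_1F_1(1-\rho;1;s)=\sum_j(1-\rho)_j\,s^j/(j!)^2$ be Kummer's function, where $(\cdot)_j$ is the rising factorial. Define
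$$
y=1-\varphi'/\varphi,\qquad X(s)=s\,y(s),\qquad g=X'.
$$

**Lemma 4.** *On $[0,S]$, the function $y$ decreases from $\rho$ to $1-\rho$, the function $X$ increases from $0$ to $1$, and $g$ decreases from $\rho$ to $0$ with $g'<0$. Moreover,*
$$
g=\rho-X+Xy,\qquad -g'=(1-2y)g+y^2.\tag{3}
$$

*Proof.* Comparing moments shows that $\varphi(s)=\mathbb E[e^{sT}]$ for $T\sim\mathrm{Beta}(1-\rho,\rho)$. Thus $\varphi'/\varphi$ lies in $(0,1)$ and increases strictly from $1-\rho$.

The power series satisfies $s\varphi''+(1-s)\varphi'=(1-\rho)\varphi$. Substitution gives $g=\rho-sy(1-y)$, which is the first identity. Differentiating it and using $sy'=g-y$ gives the second.

The equation $\Psi(S)=0$ says that $S\varphi'(S)=(S-1)\varphi(S)$. Hence $y(S)=1-\rho$, $X(S)=1$ and $g(S)=0$. At any zero of $g$ we have $g'=-y^2<0$. So $S$ is the only zero, and $0<g\le\rho$ on $[0,S)$. Finally, $-g'=g(1-y)^2+y^2(1-g)>0$. ∎

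**Theorem 2.** *Let $0<\delta\le0.1$. Take any weights with $M\ge(2/\delta)\ln(\Delta/\delta)$ and $N\ge M/\delta^2$. There is a distribution of i.i.d. tolerances such that:*

1. *$n^*=N$ with probability at least $1-e^{-2M}$;*
2. *in every Bayes–Nash equilibrium of every protocol, the expected number of offloading users is at most $(\rho+3\delta)N$.*

*Proof.* Draw $s\in[0,S)$ with density $f(s)$ proportional to $e^{-s}\varphi(s)^2$, and let the type be $V(s)=1/g(s)$. By the definition of $y$ and (3),
$$
f'=(1-2y)f,\qquad (fg)'=-y^2f.\tag{4}
$$
It follows that $(fX-sfg)'=f\,(X-Xy)=f\,(\rho-g)$. Let $m=\mathbb E[1/V]\in(0,\rho]$. Integrating over $[0,S]$ yields
$$
f(S)=\rho-m.\tag{5}
$$
Set $v_n=\lambda V_n$ with $\lambda=(m+3\delta)N/M\ge3/\delta$.

For part 1, use the targets $p_n=\lambda\min\{V_n,1/\delta\}\le v_n$, which lie in $[\lambda,\lambda/\delta]$. The variables $\lambda/p_n$ lie in $[0,1]$ and have mean at most $m+\delta$. By Hoeffding's inequality, with probability at least $1-e^{-2\delta^2N}\ge1-e^{-2M}$,
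$$
\sum_n\frac1{p_n}\le\frac{m+2\delta}{m+3\delta}\,M\le(1-\delta)M,
$$
where we used $m+3\delta<1$. Since $3/(2\lambda)\le\delta/2$ and $(\Delta/\delta)^{-1/M}\ge1-\delta/2$, Lemma 2 makes all users beneficial.

For part 2, fix a user and omit its index. By (3), $gV'=1-2y+y^2V$. By (4) and Lemma 3(a), for almost every $s$,
$$
\frac{d}{ds}\big[fg\,U(V(s))\big]=-y^2fU+f\,(1-2y+y^2V)\,\xi=f\big[(1-2y)\xi+y^2\pi\big].
$$
We have $U\ge0$ and $gU=\xi-g\pi\le1$. The integral of the right side over $[0,t]$ is therefore at most $f(t)$ for every $t<S$. Let $t\to S$, noting that $(1-2y)\xi$ is bounded and $y^2\pi\ge0$. We obtain
$$
\mathbb E\big[(1-2y)\xi+y^2\pi\big]\le f(S).
$$
Sum this over the users, add (2), and use (5):
$$
\sum_n\mathbb E[\xi_n]\le N(\rho-m)+\lambda M=(\rho+3\delta)N.\qquad∎
$$

The optimum fits everyone by placing tolerant users on crowded channels. Those users would then rather claim to be intolerant. Without payments, a protocol can discourage this only by often refusing intolerant users, or by giving tolerant users more capacity than they need. Theorem 2 shows that every combination of the two leaves out about 31% of the users.

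### D. Metric II: System-wide Computation Overhead

Let $L(\tau)=-\ln(1-\tau)-\tau-\tau^2/2=\sum_{j\ge3}\tau^j/j$. Define $\alpha>1$ by
$$
\sqrt{2\alpha L(1/\alpha)}=1+\sqrt{1-1/\alpha}.
$$
The left side decreases from $\infty$ to $0$ and the right side increases, so the root is unique. Direct evaluation gives $1.146<\alpha<1.147$, and numerically $\alpha\approx1.1467$.

Put $a=\alpha-1$. For this metric we define, for $x\in(0,1]$,
$$
P(x)=(a+x)\sqrt{2\alpha L\Big(\frac{x}{a+x}\Big)},\qquad y=\frac xP,\qquad V=P',
$$
and we set $P(0)=0$.

**Lemma 5.** *The function $V$ increases from $0$ to $2$. We have $yV<2$, $\alpha<P(1)<1.6$, and*
$$
(a+x)V=P\,(1+\alpha y^2),\qquad (a+x)V'=\alpha y\,(2-yV).\tag{6}
$$
*For every $W\ge0$, the maximizer $x\in[0,1]$ of $Wx-P(x)$ satisfies*
$$
W(1-x)+P(x)+\alpha xy=\alpha\min\{W,2\},\tag{7}
$$
*where $xy$ is read as $0$ at $x=0$.*

*Proof.* Let $\tau=x/(a+x)$. From $L'(\tau)=\tau^2/(1-\tau)$ we get $(P^2)'=2(P^2+\alpha x^2)/(a+x)$. This is the first identity in (6), and differentiating it gives the second.

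By the first identity, $yV<2$ is equivalent to $\alpha x^3<(2a+x)P^2$, that is, to $\tau^3<2(2-\tau)L(\tau)$. This holds because
$$
2(2-\tau)L(\tau)=\frac43\tau^3+\sum_{j\ge4}\Big(\frac4j-\frac2{j-1}\Big)\tau^j .
$$
Hence $V'>0$.

Near zero, $P$ has order $x^{3/2}$, so $V$ and $xy$ tend to $0$. The definition of $\alpha$ gives $P(1)=\alpha+\sqrt{\alpha^2-\alpha}$. Thus $P(1)+\alpha/P(1)=2\alpha$ and $V(1)=2$.

For $W\ge2$ the maximizer is $x=1$, and (7) is the identity $P(1)+\alpha/P(1)=2\alpha$. For $W<2$ the maximizer has $V(x)=W$, and the left side of (7) equals $W(1-x)+(a+x)W=\alpha W$. ∎

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For all $M$ and $N$, with equal weights and a common offset $e\ge0$, there is a distribution of i.i.d. tolerances such that $\mathbb E[Z^*]\ge N^2/(c_0M)$ and every Bayes–Nash equilibrium of every protocol satisfies*
$$
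\mathbb E[Z]\ge\Big(\alpha-c_0(3+e)\frac MN\Big)\mathbb E[Z^*].
$$

*Proof.* Let $y_1=y(1)$. Since $P(1)>\alpha>1$, we have $\alpha y_1^2<1$. Define
$$
f(x)=\frac{cP(x)}{(a+x)^3},\qquad G(x)=(a+x)f(x),\qquad q=\frac{G(1)}{1-\alpha y_1^2},
$$
where $c>0$ makes $q+\int_0^1f=1$. With probability $q$ the type is $3$, and we associate $y=y_1$ with this type. The other types are $V(x)$ for $x\in(0,1]$, with density $f$ in $x$. Let $\mu=\mathbb E\min\{V,2\}\ge2q$, and set $v_n=\lambda V_n$ with $\lambda=qN/M$.

Fix a user. We first show that
$$
J\triangleq\mathbb E\big[V-U+\alpha(2y\xi-y^2\pi)\big]\ge\alpha\mu.\tag{8}
$$
All terms are integrable, since $\pi\le3$ and $y^2f$ is bounded. By (6), $G'=-(1-\alpha y^2)f$ and $GV'=\alpha y(2-yV)f$. Lemma 3(a) and $\pi=V\xi-U$ then give
$$
\frac d{dx}\big[G\,U(V(x))\big]=f\big[-U+\alpha(2y\xi-y^2\pi)\big].
$$
As $G(0)=0$, integration yields
$$
J=\int_0^1fV\,dx+G(1)U(2)+q\Big[3\big(1-\xi(3)\big)+2\alpha y_1\xi(3)+(1-\alpha y_1^2)\pi(3)\Big].
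$$
Type $2$ can imitate type $3$, so $U(2)\ge2\xi(3)-\pi(3)$. After this substitution, the terms in $\pi(3)$ cancel by the choice of $q$. Put $b=2+2\alpha y_1(1-y_1)$, which is at most $2+\alpha/2<3$. Then
$$
J\ge\int_0^1fV\,dx+q\big[3(1-\xi(3))+b\,\xi(3)\big]\ge\int_0^1fV\,dx+qb .
$$
To evaluate the last expression, take $(\xi,\pi)=(x,P(x))$ for type $V(x)$ and $(\xi,\pi)=(1,P(1))$ for type $3$. This choice satisfies the conditions in Lemma 3(a) and makes both inequalities tight. By (7), its value of $J$ is $\alpha\mu$. This proves (8).

The expected overhead of a user is $e+\lambda\,\mathbb E[V-U]$. From (8), (2) and $\lambda M=qN$, we obtain
$$
\mathbb E[Z]\ge Ne+\alpha\lambda N(\mu-q).\tag{9}
$$

We next bound the optimum. Spread the $N_3$ users of type $3$ evenly over the channels and let the others compute locally. By Lemma 1, each slowdown is at most $N_3/M+3/2$. Since $\mathbb E[N_3^2]\le q^2N^2+N$,
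$$
\mathbb E[Z^*]\le Ne+\lambda N(\mu-2q)+\lambda qN+\tfrac52N.
$$
Together with (9), this gives $\mathbb E[Z]\ge\alpha\,\mathbb E[Z^*]-(3+e)N$.

Finally, $p+\lambda^2/p\ge2\lambda$ and (1) imply $Z^*\ge\sum_n\min\{v_n,2\lambda\}-\lambda^2M$. Hence $\mathbb E[Z^*]\ge\lambda N(\mu-q)\ge q^2N^2/M$. Take $c_0=1/q^2$. ∎

Theorem 3 uses equal weights, and Theorem 2 permits them. Both losses therefore persist when all users reach the base-station at the same power.

## IV. Truthful Computation Offloading Mechanism

We now turn the curves of Lemmas 4 and 5 into mechanisms.

### A. Mechanism Design

Each user is offered a trade-off between its chance of offloading and its slowdown.

**Definition 3.** A *menu* is a continuous, strictly convex function $\Pi$ on $[0,1]$ with $\Pi(0)=0$, such that $\kappa(x)=\Pi(x)/x$ lies in an interval $[\kappa_0,\kappa_1]$ for $x>0$. We require $\kappa_0>0$ and $\Gamma\triangleq\kappa_1/\kappa_0\ge5/4$. At *scale* $\lambda>0$, option $x$ means offloading with probability $x$ at slowdown $\lambda\kappa(x)$.

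A user of tolerance $v$ prefers the unique maximizer $x(v,\lambda)$ of $vx-\lambda\Pi(x)$. This maximizer is continuous and nonincreasing in $\lambda$. The user's *demand* is its expected contribution to (1):
$$
d(v,\lambda)=\frac{x}{\lambda\kappa(x)}\quad\text{at }x=x(v,\lambda),
$$
with $d=0$ if $x=0$. The menu is *regular* if $d(v,\lambda)$ is nonincreasing in $\lambda$ for every $v$. Put $B=M(\Gamma^2\Delta)^{-1/M}$.

**Algorithm 1: Offloading mechanism for a regular menu**

1. Collect the reports $v_1,\dots,v_N$.
2. For each user $n$, find the scale $\lambda_n$ that solves
$$
\sum_{i\ne n}d(v_i,\lambda)+\frac{4M}{\kappa_0\lambda}=B.\tag{10}
$$
3. Set $x_n=x(v_n,\lambda_n)$. If $x_n>0$, set $p_n=\lambda_n\kappa(x_n)$.
4. In increasing order of $p_n$, give the users with $x_n>0$ consecutive half-open intervals of lengths $x_n$, starting at $0$. Draw $u$ uniformly from $[0,1)$. Admit each user whose interval meets $u+\mathbb Z$.
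5. Assign the admitted users to channels as in Lemma 2, and cap their rates so that their slowdowns equal $p_n$. All other users compute locally.

The left side of (10) is continuous and decreases strictly from $\infty$ to $0$, so $\lambda_n$ is well defined. For the same reason, there is a unique $\bar\lambda$ with
$$
\sum_{i}d(v_i,\bar\lambda)+\frac{4M}{\kappa_0\bar\lambda}=B,\tag{11}
$$
and $\lambda_n\le\bar\lambda$ for all $n$.

### B. Feasibility and Incentive Analysis

**Theorem 4.** *For every regular menu, Algorithm 1 uses at most $M$ channels and is truthful. Under true reports, every admitted user is beneficial.*

*Proof.* We first bound the spread of the scales. Let $Y_n=\sum_{i\ne n}x(v_i,\lambda_n)$. Equations (10) and (11) give
$$
\lambda_nB\ge\frac{Y_n}{\kappa_1}+\frac{4M}{\kappa_0},\qquad \bar\lambda B\le\frac{Y_n+1+4M}{\kappa_0}.
$$
Since $\Gamma\ge5/4$, it follows that $\bar\lambda\le\Gamma\lambda_n$.

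Let $k$ be a user with the smallest scale, and put $p_0=\kappa_0\lambda_k$. Then $p_0\ge4M/B\ge4$, and all $p_n$ lie in $[p_0,\Gamma^2p_0]$. By regularity and equation (10) for user $k$,
$$
\sum_{n:\,x_n>0}\frac{x_n}{p_n}=\sum_nd(v_n,\lambda_n)\le\sum_nd(v_n,\lambda_k)\le B-\frac{4M-1}{p_0}.
$$
Let $F$ equal $1/p_n$ on the interval of user $n$ and $0$ beyond the last interval. As $F$ is nonincreasing, for every $u$,
$$
\sum_{n\text{ admitted}}\frac1{p_n}=\sum_{j\ge0}F(u+j)\le\frac1{p_0}+\int_0^\infty F\le B-\frac{4M-2}{p_0}\le\Big(1-\frac3{2p_0}\Big)B.
$$
Lemma 2 with $\eta=\Gamma^2$ shows that Step 5 succeeds.

User $n$ is admitted with probability exactly $x_n$, and then has slowdown exactly $p_n$. Its scale does not depend on its own report, and a true report selects its best option at that scale. So the mechanism is truthful. A report of $0$ guarantees local computing. Since option $0$ is available, $x_n>0$ implies $v_n\ge p_n$. ∎

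## V. Performance Analysis

### A. Metric I: Number of Beneficial Cloud Computing Users

**Theorem 5.** *With rate caps, there is a truthful mechanism whose expected number of beneficial users is, on every instance, at least*
$$
\rho\,(6\Delta)^{-1/M}\,n^*-3M.
$$

*Proof.* We use the notation of Lemma 4 and take $\Pi=X^{-1}$, which is strictly convex. At $x=X(s)$ we have $\kappa=1/y(s)$. So $\kappa_0=1/\rho$, $\kappa_1=S$, and $\Gamma=S-1\in(2,9/4)$. In particular, $\Gamma^2<6$.

A user with $v\le\lambda/\rho$ chooses $x=0$. Any other user chooses $x=X(s)$ with $g(s)=\lambda/v$, and then $\lambda d=Xy$. By (3), every $v>0$ satisfies
$$
x(v,\lambda)-\lambda d(v,\lambda)=\max\{0,\ \rho-\lambda/v\}.\tag{12}
$$
For $v\le0$, the left side is zero.

We next check regularity. For $v>\lambda/\rho$, (3) gives $vd=1+(X-\rho)/g$, and $s$ decreases as $\lambda$ grows. So it suffices to show that $g^2+(X-\rho)|g'|\ge0$. This is clear if $X\ge\rho$.

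If $X<\rho$, we claim that $g\ge y/2$. For $X\ge1/2$ this follows from $g>Xy$. For $X<1/2$ we have
$$
g-y/2=\rho-X-y(1/2-X)\ge\rho-1/2>0.
$$
Hence $|g'|=g-y(2g-y)\le g$. Also $\rho-X\le g$, so $(\rho-X)|g'|\le g^2$. The menu is therefore regular, and Theorem 4 applies.

Let $\mathcal O$ be an optimal set of $n^*$ beneficial users. By (1), $\sum_{n\in\mathcal O}1/v_n\le M$. Using $\lambda_n\le\bar\lambda$, (12), $B\le M$ and (11), we get
$$
\begin{aligned}
\sum_nx_n&\ge\sum_nx(v_n,\bar\lambda)\ge\bar\lambda\sum_nd(v_n,\bar\lambda)+\frac BM\sum_{n\in\mathcal O}\Big(\rho-\frac{\bar\lambda}{v_n}\Big)\\
&\ge(\bar\lambda B-4\rho M)+\frac BM\rho\,n^*-\bar\lambda B .
\end{aligned}
$$
Since $4\rho<3$ and $B/M\ge(6\Delta)^{-1/M}$, the theorem follows. ∎

The guaranteed fraction tends to $\rho$ when $M/\ln(2\Delta)\to\infty$ and $n^*/M\to\infty$. As $\delta\to0$, the instances of Theorem 2 lie in this regime with probability tending to one. Thus $\rho$ is the optimal constant there. The first instance of Theorem 1 also lies in this regime, although its Nash equilibria serve a vanishing fraction of the users.

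### B. Metric II: System-wide Computation Overhead

**Theorem 6.** *Let $0<\delta\le0.1$ and $M\ge\delta^{-1}\ln(4\Delta/\delta^2)$. With rate caps, there is a truthful mechanism such that every instance with slopes $\beta_n=1$ satisfies*
$$
\mathbb E[Z]\le(\alpha+7\delta)Z^*+N+5M/\delta^3 .
$$

*Proof.* We use the notation of Lemma 5 and take $\Pi(x)=P(x)+\delta x$. Then $\kappa=P/x+\delta\in[\delta,2]$. So $\Gamma=2/\delta$ and $B\ge(1-\delta)M$.

To check regularity, consider scales at which the chosen $x$ lies in $(0,1)$. There $\lambda=v/(V(x)+\delta)$ and $vd=(V+\delta)\,x/\kappa$. The bound $yV<2$ gives $\kappa'=(V-P/x)/x<\kappa/x$. So $x/\kappa$ increases with $x$, and $d$ decreases with $\lambda$. Where $x=0$ or $x=1$, monotonicity is immediate. Thus Theorem 4 applies.

Users with $v_n\le0$ compute locally in both the mechanism and the optimum. They have zero demand and add the same nonnegative amount to $Z$ and $Z^*$, so we omit them.

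Write $\lambda=\bar\lambda$ and $d_n=d(v_n,\lambda)$. Let
$$
z_n=\min_{x\in[0,1]}\{v_n(1-x)+\lambda\Pi(x)\}.
$$
Since $\lambda_n\le\lambda$, the expected overhead of user $n$ is at most $z_n+e_n$. We claim that
$$
z_n+\alpha\lambda^2d_n\le(1+\delta)\,\alpha\min\{v_n,2\lambda\}.\tag{13}
$$
If $v_n\le\delta\lambda$, then $z_n=v_n$ and $d_n=0$. Otherwise the chosen $x$ maximizes $Wx-P(x)$ for $W=v_n/\lambda-\delta$, and $\lambda d_n\le xy$. By (7), the left side of (13) is then at most $\alpha\min\{v_n-\delta\lambda,2\lambda\}+\delta\lambda$. This proves the claim.

Let $o_n+e_n$ be the overhead of user $n$ in an optimal outcome, and put $\nu=(1-3\delta)\lambda$. From $p+\nu^2/p\ge2\nu$ and (1),
$$
\sum_no_n+\nu^2M\ge\sum_n\min\{v_n,2\nu\}\ge(1-3\delta)\sum_n\min\{v_n,2\lambda\}.\tag{14}
$$
Let $\gamma=\alpha(1+\delta)/(1-3\delta)$, so that $\gamma\le\alpha+7\delta<2$. By (11), $\sum_nd_n\ge(1-\delta)M-4M/(\delta\lambda)$. Combine this with (13) and (14), and use $(1+\delta)(1-3\delta)\le1-2\delta$:
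$$
\sum_nz_n\le\gamma\sum_no_n+\alpha M\Big(\frac{4\lambda}\delta-\delta\lambda^2\Big)\le\gamma\sum_no_n+\frac{4\alpha M}{\delta^3}.
$$
Finally, $e_n\ge-1$ implies $e_n\le\gamma e_n+1$. Adding the offsets and using $4\alpha<5$ completes the proof. ∎

With $\delta$ tending slowly to zero, the guaranteed ratio tends to $\alpha$ when $M/\ln(2\Delta)\to\infty$ and $Z^*/(N+M)\to\infty$. The distribution in Theorem 3 has $\mathbb E[Z^*]\ge N^2/(c_0M)$. So the two theorems match on it as $M$ and $N/M$ grow with $e$ fixed, and $\alpha$ cannot be improved in either statement.

## VI. Related Work

Chen [3] introduced the single-channel offloading game, and Chen *et al.* [1] extended it to several channels and to the two metrics used here. Jošilo and Dán [4], [5] studied equilibrium computation and efficiency in related games with several access points and with resources allocated by the operator. These works analyze particular games. Theorems 2 and 3 instead apply to all protocols without payments when local costs are private.

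The closest networking problem that we know is that of Kang *et al.* [6]. They designed strategy-proof, non-monetary admission control that aims to admit many users, each with a private minimum service requirement. Our users trade the chance of admission against overhead, and they must be grouped on interfering channels. Jackson and Nicolò [7] showed that strategy-proofness, combined with efficiency and an independence condition, forces a fixed number of consumers of a congestible public good. Darmann *et al.* [8] studied assignments of agents with preferences over group size. We measure the loss by approximation ratios, following Procaccia and Tennenholtz [9].

Technically, the closest work is that of Anari *et al.* [10], who proved a tight $1-1/e$ bound for budget-feasible procurement in large markets. We borrow their plan of scaling one allocation curve, choosing each agent's scale independently of its report, rounding, and matching the result with a hard distribution. In their model, an agent's utility is linear in the budget that it consumes. Here a user consumes $1/p$ of the budget (1) and suffers a cost $p$. Their curve and bound therefore do not carry over, and indeed $\rho>1-1/e$. To the best of our knowledge, the two curves, their hard distributions and the constants $\rho$ and $\alpha$ are new.

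Degrading service to elicit private information is the money burning of Hartline and Roughgarden [11]. Christodoulou *et al.* [12] raised latencies to improve the price of anarchy of selfish routing, in a model without private types. Lemma 2 adapts the sorted packing of fragile objects of Bansal *et al.* [13], and Step 4 of Algorithm 1 is Madow's systematic sampling [14].

## VII. Conclusion

We determined how far the efficiency of multi-user computation offloading can be improved without payments in large congested systems. With private local costs, risk-neutral users and rate caps, the best guarantee is $\rho\approx0.6921$ for the number of beneficial users. Under a common slope, it is $\alpha\approx1.1467$ for the system-wide overhead. The original game has no constant guarantee for either metric.

Our limits also hold without rate caps, but we have not shown that they can be attained without them. The optimal constants for a fixed number of channels remain open, as does the best trade-off between the two metrics within a single mechanism.
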